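\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\rem}{\smallskip\noindent\textbf{Remark:} }

\title{When Is a Moving Average a Gradient Method?\\ Learning Unnormalized Models at a Constant Averaging Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional methods for learning unnormalized models track the partition function with a moving average. Their theory sends the averaging rate to zero, while implementations keep it constant. We determine when the constant-rate method optimizes anything at all. We classify all linear averaging schemes, and all non-polynomial ways of using the average, for which the mean update is a gradient: the averaging weights must follow a Pitman--Yor law. This has three consequences. (1) With i.i.d.\ rates in $(0,1)$, the moving-average method reaches stationarity on every regular model if and only if the rates are $\Beta(1,M)$. Every other law, including every fixed rate, cycles forever on some model, however the gradient is reweighted. (2) Beta rates lead to a method with one noise sample per step whose objective is minimized exactly at the data distribution, for every $M$ and every noise distribution. Its complexity is nearly linear in $M$ and polynomial in the range of the \emph{logarithm} of the importance weights. (3) In Gaussian mean estimation, a fixed rate can diverge even when the noise is arbitrarily close to the data. The new method is consistent, and under vanishing misspecification it attains the optimal exponent for the number of noise samples.
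\end{abstract}

\section{Introduction}
An unnormalized model specifies a density $p_\theta(x)=p_0(x;\theta)/Z(\theta)$ whose partition function $Z(\theta)=\int p_0(x;\theta)\,dx$ is unavailable. Given a noise distribution $q$, write
\[
w(x;\theta)=\frac{p_0(x;\theta)}{q(x)},\qquad \ell(x;\theta)=\log w(x;\theta).
\]
Up to a constant, the negative log-likelihood is then the compositional objective
\[
\LL(\theta)=-\E_{x\sim\pd}\,\ell(x;\theta)+\log\E_{z\sim q}\,w(z;\theta).
\]
\citet{jiang23} proposed to minimize it by a single-loop method, MECO, as an alternative to noise-contrastive estimation (NCE) and to MCMC. Each step draws $x_t\sim\pd$ and $z_t\sim q$ and computes
\begin{equation}\label{eq:meco}
\begin{aligned}
u_t&=(1-\gamma_t)u_{t-1}+\gamma_t\,w(z_t;\theta_t),\\
g_t&=-\nabla\ell(x_t;\theta_t)+\omega\big(w(z_t;\theta_t),u_{t-1},\gamma_t\big)\,\nabla w(z_t;\theta_t),\\
v_t&=(1-\beta)v_{t-1}+\beta g_t,\qquad \theta_{t+1}=\theta_t-\eta_tv_t,
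\end{aligned}
\end{equation}
with the coefficient $\omega=1/u_t$. The same device is used in mutual information estimation \citep{mine} and contrastive learning \citep{sogclr}.

The guarantees for (\ref{eq:meco}) require $u_t$ to approach $Z(\theta_t)$. The rate $\gamma_t$ must therefore vanish with the target accuracy, on a scale set by the variance of $w$, which is often exponential in the dimension. The experiments of \citet{jiang23} use $\gamma_t=0.1$. In that regime $u_t$ never approaches $Z(\theta_t)$, and the existing bounds contain an error term that does not vanish. This leaves a basic question: \emph{what does the method optimize when its averaging rate does not go to zero, and can it still recover the data distribution?} Our contributions are as follows.
\begin{enumerate}
\item We classify the averaging schemes and coefficients whose mean update is the gradient of some function (Theorem~\ref{thm:class}). The only deterministic scheme is the mini-batch. The only moving average with i.i.d.\ rates has $\gamma_t\sim\Beta(1,M)$. This gives an exact dichotomy between convergence and perpetual cycling for (\ref{eq:meco}) (Theorem~\ref{thm:dich}).
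\item We use Beta rates to build a method whose objective is consistent for every $M$ and every noise distribution (Theorem~\ref{thm:obj}). Its convergence rates do not involve the variance of $w$ (Theorem~\ref{thm:rate}). Under misspecification, its guarantee depends only on how well the noise covers one comparison model (Theorem~\ref{thm:kl}).
\item We revisit Gaussian mean estimation. MECO with $\gamma=0.1$ diverges almost surely for data $N(16,1)$ and noise $N(15.6,1)$ (Proposition~\ref{prop:div}). For noise at distance $R$ and vanishing misspecification, our method uses $e^{(1/2+o(1))R^2}$ samples, and no learner with the same access to the noise has a smaller exponent (Proposition~\ref{prop:opt}).
\end{enumerate}

\section{Related Work}
We discuss contrastive estimation, compositional optimization, and the probability theory on which we build.

\subsection{Noise-contrastive Estimation}
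NCE \citep{nce} learns the normalizer as a parameter of a classifier, and its landscape is very flat when the noise is far from the data \citep{liu22}. Its ranking variant compares a data point with a batch of noise samples and is consistent for every batch size \citep{ma18}. \citet{lawson19} showed that the ranking objective bounds the likelihood of a resampling procedure. Our objective is a ranking loss with infinitely many, randomly weighted noise samples, and Theorem~\ref{thm:obj} adapts these two arguments. The number of samples needed to estimate a normalizer is studied by \citet{cd18} and \citet{bs26} for draws from the noise alone, and by \citet{mic26} for draws from both distributions.

\subsection{Stochastic Compositional Optimization}
Tracking the inner function by a moving average goes back to \citet{wang17}. Later work improved the complexity \citep{nasa,jiang23,jiang26}, with averaging rates that shrink with the target accuracy. With a mini-batch in place of the moving average, the update is an unbiased gradient of a surrogate objective \citep{hu20}. We are not aware of a corresponding statement, or of a converse, for moving averages. Our negative results resemble those of \citet{reddi18} for Adam, where a constant-rate average in a denominator also causes non-convergence.

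\subsection{Random Discrete Distributions}
The recursion for $u_t$ with $\Beta(1,M)$ rates is the chain of \citet{ft89}. Its stationary law is that of the mean of a Dirichlet process \citep{ferguson73,sethuraman94}. Objectives averaged over a Dirichlet process appear in robust optimization \citep{bh24}. Dirichlet and Pitman--Yor laws have classical characterizations through size-biased sampling, deletion and integral identities \citep{mccloskey65,pitman96,ghp10,last20}. Those results assume an identity or an independence property of the weights. Theorem~\ref{thm:class} assumes only that one unspecified update rule has some potential, and it determines the rule as well as the weights.

\section{The Proposed Method}
Freeze $\theta$ and let the rates be i.i.d. Numbering the samples from newest to oldest, the stationary value of the moving average is
\begin{equation}\label{eq:stick}
U_\theta=\sum_{k\ge1}P_k\,w(z_k;\theta),\qquad P_k=\gamma_k\prod_{j<k}(1-\gamma_j).
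\end{equation}
The gradient of $\E\log U_\theta$ is $\E\sum_kP_k\nabla w(z_k;\theta)/U_\theta$. It differentiates a past sample chosen with probability $P_k$, whereas MECO always differentiates the newest one. The two agree if the newest sample is distributed like such a size-biased choice, and this happens when $\gamma_k\sim\Beta(1,M)$. The mean rate is then $1/(M+1)$.

We make two further changes. First, we place the data point inside the average, which gives the \emph{Dirichlet objective}
\begin{equation}\label{eq:obj}
\LL_M(\theta)=\E\Big[\log\big(\gamma\,w(x;\theta)+(1-\gamma)U_\theta\big)-\ell(x;\theta)\Big].
\end{equation}
Here $x\sim\pd$, $\gamma\sim\Beta(1,M)$ and $U_\theta$ are independent, and $U_\theta$ uses $\Beta(1,M)$ rates. Second, the factor $w/u_t$ can be as large as $1/\gamma_t$, which has infinite mean. We therefore use a logarithmic coefficient with the required conditional mean. The result is Algorithm~\ref{alg}, in which $\gamma_t$ and $\gamma_t'$ are $\Beta(1,M)$.

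\begin{algorithm}[t]
\caption{Dirichlet moving average}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $M\ge1$, closed convex set $\Theta$, $\theta_1\in\Theta$, step sizes $\{\eta_t\}$
\STATE Draw $z_0\sim q$ and set $u_0=w(z_0;\theta_1)$
\FOR{$t=1,2,\dots$}
\STATE Draw $x_t\sim\pd$, $z_t\sim q$ and $Y_t,Y_t'\sim\mathrm{Exp}(1)$ independently
\STATE $\gamma_t=1-e^{-Y_t/M}$, \quad $\gamma_t'=1-e^{-Y_t'/M}$, \quad $\tilde u_t=(1-\gamma_t')u_{t-1}+\gamma_t'\,w(x_t;\theta_t)$
\STATE $a_t=(1-\gamma_t')u_{t-1}/\tilde u_t$, \quad $b_t=M\log\big(1+(e^{Y_t/(M+1)}-1)\,w(z_t;\theta_t)/\tilde u_t\big)$
\STATE $g_t=b_t\nabla\ell(z_t;\theta_t)-a_t\nabla\ell(x_t;\theta_t)$
\STATE $u_t=(1-\gamma_t)u_{t-1}+\gamma_t\,w(z_t;\theta_t)$, \quad $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta_tg_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Difference from MECO:} The analysis never requires $u_t$ to be close to $Z(\theta_t)$. Its fluctuations are part of the objective.

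\smallskip\noindent\textbf{Difference from ranking NCE:} The ranking loss evaluates a fresh batch of noise samples for every update. Algorithm~\ref{alg} evaluates one, and all earlier noise samples enter through a single scalar.

\section{Theoretical Analysis}
We begin with the classification, then study the Dirichlet objective, the convergence of Algorithm~\ref{alg} and the role of the noise. Proofs are in the appendix. We call a model \emph{regular} if it satisfies the following assumption.
\begin{ass}\label{ass}
The function $\ell$ is twice continuously differentiable in $\theta$, and $|\ell|\le D$, $\|\nabla\ell\|\le G$, $\|\nabla^2\ell\|\le L$ for all $x$ and all $\theta\in\Theta$. We take $D\ge1$ and $u_0\in[e^{-D},e^D]$.
\end{ass}

\subsection{Which Averages Give Gradient Methods}
An \emph{averaging scheme} is any random sequence $P=(P_k)_{k\ge1}$ of nonnegative weights with sum one. We exclude the trivial case in which a single weight equals one almost surely. Moving averages, sliding windows and arbitrary rate schedules are all examples. The stored value is $U_\theta=\sum_kP_kw(z_k;\theta)$, where the $z_k\sim q$ are i.i.d.\ and independent of $P$. The gradient of a fresh sample is multiplied by a smooth ($C^\infty$) coefficient $\varphi:(0,\infty)^2\to\R$, so the mean update is
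\[
\bar g(\theta)=-\E_{x\sim\pd}\nabla\ell(x;\theta)+\E\big[\varphi(w(z;\theta),U_\theta)\,\nabla w(z;\theta)\big].
\]
For (\ref{eq:meco}) we have $\varphi(w,u)=\E_\gamma\,\omega(w,u,\gamma)$. We ask when $\bar g$ is a gradient for every model on a finite sample space.

\begin{definition}
The pair $(P,\varphi)$ is \emph{exact} if, for every $m$ and every positive probability vector $q$ on $\{1,\dots,m\}$, the vector field $(w_1,\dots,w_m)\mapsto\big(q_i\,\E\varphi(w_i,U)\big)_{i\le m}$ is a gradient on $(0,\infty)^m$. Here $U=\sum_kP_kw_{z_k}$.
\end{definition}

\begin{definition}\label{def:py}
\emph{Pitman--Yor weights} have the form (\ref{eq:stick}) with independent $\gamma_k\sim\Beta(1-\alpha,M+k\alpha)$. Either $0\le\alpha<1$ and $M>-\alpha$, or $\alpha<0$ and $M=-B\alpha$ for an integer $B\ge2$, in which case $\gamma_B=1$. We include the limiting \emph{uniform} case $P_1=\dots=P_B=1/B$.
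\end{definition}

\begin{theorem}\label{thm:class}
Suppose that $\partial_u\varphi$ is not a polynomial. Then $(P,\varphi)$ is exact if and only if both of the following hold.
\begin{enumerate}
\item Up to reordering, $P$ has the law of Pitman--Yor weights.
\item For some smooth $\psi$, we have $\partial_u\varphi(w,u)=\E\,\psi\big(Sw+(1-S)u\big)$, where $S\sim\Beta(1-\alpha,M+1)$, or $S=1/(B+1)$ in the uniform case.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor}
Suppose that $\partial_u\varphi$ is not a polynomial. If $P$ is deterministic and $(P,\varphi)$ is exact, then $P$ is uniform on finitely many samples. If $P$ is a moving average with i.i.d.\ rates in $(0,1)$, then $(P,\varphi)$ is exact if and only if
\begin{equation}\label{eq:beta}
\gamma\sim\Beta(1,M)\quad\text{and}\quad\varphi(w,u)=\E\,f'\big(\gamma w+(1-\gamma)u\big)+f_0'(w)
\end{equation}
for some $M>0$ and smooth functions $f,f_0$.
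\end{cor}

\rem Polynomials must be excluded, since $\varphi(w,u)=u$ yields the gradient of $Z^2/2$ under every scheme. The hypothesis holds for $\omega=1/u_t$, $\omega=1/u_{t-1}$ and $\omega=1/(u_t+c)$ with $c>0$. It also holds for every smooth clipping rule $\varphi=\chi(w/u)/w$ with $\chi$ non-constant. The theorem does not refer to the logarithm, so it applies to general compositional problems with a scalar inner function. It does not cover nonlinear recursions for $u_t$, or coefficients that remember more of the past than $u_{t-1}$.

\smallskip
Exactness decides the behavior of the actual iterates.

\begin{theorem}\label{thm:dich}
Run (\ref{eq:meco}) on $\Theta=\R^d$ with i.i.d.\ rates in $(0,1)$, any $\beta\in(0,1]$, and nonincreasing steps with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Let $\omega$ be locally bounded in $(w,u)$, uniformly in $\gamma$. Suppose that $\varphi=\E_\gamma\omega$ is smooth and that $\partial_u\varphi$ is not a polynomial.
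\begin{enumerate}
\item If (\ref{eq:beta}) holds, then for every regular model $\bar g=\nabla F$, where
\[
F(\theta)=-\E_{\pd}\ell(x;\theta)+\E f(U_\theta)+\E_qf_0(w(z;\theta)),
\]
and $\nabla F(\theta_t)\to0$ almost surely.
\item Otherwise, there is a regular one-parameter model on a finite sample space such that $\inf_\theta\bar g(\theta)>0$ and $\theta\mapsto p_\theta$ is periodic and non-constant. From every initial point, $\theta_t\to-\infty$ and $p_{\theta_t}$ cycles forever, almost surely.
\end{enumerate}
In particular, MECO falls in the first case if and only if $\gamma_t\sim\Beta(1,M)$ for some $M>0$.
\end{theorem}

\subsection{Advantages of the Dirichlet Objective}
With Beta rates, MECO descends $-\E\ell+\E\log U_\theta$, whose minimizer need not be the true parameter. Objective (\ref{eq:obj}) removes this bias. For $c>0$, define the clipped model
\[
p_{\theta,c}(x)\propto q(x)\,\frac{w(x;\theta)}{w(x;\theta)+c},
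\]
which can be sampled exactly by rejection from $q$.

\begin{theorem}\label{thm:obj}
For every regular model and every $M>0$, the following hold.
\begin{enumerate}
\item (Consistent) If $\pd=p_{\theta^*}$, then $\LL_M(\theta)\ge\LL_M(\theta^*)$, with equality if and only if $p_\theta=p_{\theta^*}$.
\item (Convex) If $\ell$ is affine in $\theta$, then $\LL_M$ is convex.
\item (Close to the likelihood) Let $\KL(\pd\|q)<\infty$, and put $c=(1-\gamma)U_\theta/\gamma$ with $\gamma,U_\theta$ as in (\ref{eq:obj}). Then
\[
\E\,\KL(\pd\|p_{\theta,c})\le\LL_M(\theta)+\KL(\pd\|q)\le\KL(\pd\|p_\theta)+\E_{\pd}\log\Big(1+\frac{p_\theta}{Mq}\Big).
\]
\end{enumerate}
\end{theorem}

\subsection{The Convergence of the Proposed Method}
Two properties of the coefficients drive the analysis.
\begin{lemma}\label{lem:coef}
Consider Algorithm~\ref{alg} on a regular model. If $\theta_t=\theta$ and $u_{t-1}$ has the law of $U_\theta$, then $\E g_t=\nabla\LL_M(\theta)$ and $\E b_t=\E a_t\le1$. Moreover, along every trajectory,
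\begin{equation}\label{eq:tele}
0\le b_t\le Y_t+Y_t'+M\log(u_t/u_{t-1}).
\end{equation}
\end{lemma}
Inequality (\ref{eq:tele}) telescopes. Hence the total weight of the noise samples in a time window is controlled, however large the individual importance weights are. Below, $C$ denotes an absolute constant, $T\ge2$, and
\[
K=G^2+2L,\qquad\tau=\lceil12M(D+\log T)\rceil.
\]

\begin{theorem}\label{thm:rate}
Run Algorithm~\ref{alg} on a regular model.
\begin{enumerate}
\item If $\Theta=\R^d$ and the steps are as in Theorem~\ref{thm:dich}, then $\nabla\LL_M(\theta_t)\to0$ almost surely.
\item If $\Theta=\R^d$ and $\eta_t=\sqrt{D/(KG^2\tau T)}$, then
\[
\frac1T\sum_{t=\tau+1}^{\tau+T}\E\|\nabla\LL_M(\theta_t)\|^2\le CG\sqrt{DK\tau/T}.
\]
\item Let $\ell$ be affine in $\theta$, let $\Theta$ have diameter $\Delta<\infty$, and take $\eta_t=\Delta/\big(G\sqrt{(1+G\Delta)\tau T}\big)$. The average $\bar\theta$ of $\theta_{\tau+1},\dots,\theta_{\tau+T}$ satisfies
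\[
\E\LL_M(\bar\theta)-\min_\Theta\LL_M\le\epsilon_T:=CG\Delta\sqrt{(1+G\Delta)\tau/T}.
\]
\end{enumerate}
\end{theorem}

\rem An $\epsilon$-stationary point of $\LL_M$ costs $\widetilde{O}(MD^2KG^2\epsilon^{-4})$ samples. Under Assumption~\ref{ass}, the variance and smoothness constants in the bounds of \citet{jiang23} can be exponential in $D$. The objectives differ, and $\LL_M$ can be flat when $M$ is small and the noise is poor. The next result accounts for this by measuring the error in KL divergence.

\subsection{Choosing the Noise Distribution}
After training, freeze the parameter at $\bar\theta$ and update $u$ for $\tau$ more steps. Draw one more $\gamma\sim\Beta(1,M)$, and output $\hat p=p_{\bar\theta,c}$ with $c=(1-\gamma)u/\gamma$.

\begin{theorem}\label{thm:kl}
In the setting of Theorem~\ref{thm:rate}(3), for every $\pd$ with $\KL(\pd\|q)<\infty$,
\[
\E\,\KL(\pd\|\hat p)\le\min_{\theta\in\Theta}\Big\{\KL(\pd\|p_\theta)+\E_{\pd}\log\Big(1+\frac{p_\theta}{Mq}\Big)\Big\}+\epsilon_T+\frac2T.
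\]
\end{theorem}

\rem It suffices that $M$ be well above the typical value of $p_\theta/q$ on the data, for one good parameter $\theta$. Rare large ratios are charged logarithmically, and the other parameters visited during training matter only through $D$ and $G$.

\section{Case Study: Gaussian Mean Estimation}
Following \citet{liu22} and \citet{jiang23}, let $p_0(x;\theta)=e^{\theta x-x^2/2}$, $\pd=N(\theta^*,1)$ and $q=N(\theta_q,1)$. The objective $\LL$ is strongly convex, and $w(x;\theta)$ is a constant multiple of $e^{(\theta-\theta_q)x}$. We state the failure of fixed rates in a form that also covers truncated Gaussians.

\begin{prop}\label{prop:div}
Let $w(x;\theta)$ be a constant multiple of $e^{(\theta-\theta_q)x}$. Let $q$ be sub-Gaussian with mean $\mu>0$ and variance $\sigma^2$, and let $\pd$ be sub-Gaussian with mean $\mu+R$. Run MECO with a fixed $\gamma\in(0,1)$, any $\beta\in(0,1]$ and $\eta_t=\eta t^{-\kappa}$, where $\eta>0$ and $1/2<\kappa\le1$. If
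\[
2\gamma(1-\gamma)\mu R>\sigma^2,
\]
then $\theta_t\to+\infty$ almost surely, from every initial point.
\end{prop}

\rem For $\gamma=0.1$ and $\theta^*=16$, the condition holds for every $\theta_q\in[0.4,15.6]$. For any $\gamma$ and any $R>0$, it holds once both distributions are shifted far enough to the right. This does not contradict the theorems of \citet{jiang23}, whose rates vanish. The condition survives truncation to a large common interval. On the truncated problem, Theorems~\ref{thm:obj} and~\ref{thm:rate}(3) give $\bar\theta\to\theta^*$ in probability for Algorithm~\ref{alg}, for every compact interval $\Theta\ni\theta^*$ and every $M\ge1$. This includes $M=9$, whose mean rate is $0.1$.

\smallskip
We next show that the dependence on the noise in Theorem~\ref{thm:kl} has the right exponent. Work on $[-2R,2R]$, with the models $p_\theta\propto q(x)e^{\theta x}$ for $\theta\in[0,2R]$. Let $\pd$ and $q_0$ be $N(R,1)$ and $N(0,1)$ conditioned on this interval, and define
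\[
q_1(x)\propto q_0(x)\,e^{(x-x_0)_+},\qquad x_0=R-\sqrt R.
\]
The model is well specified for $q=q_0$, and its approximation error tends to zero for $q=q_1$. A \emph{noise-based learner} sees $q$ only through samples and outputs a function $\hat w\ge0$, which defines $\hat p\propto q\hat w$. NCE, MECO and Algorithm~\ref{alg} are all of this form.

\begin{prop}\label{prop:opt}
Let $R\to\infty$. For both $q=q_0$ and $q=q_1$, Algorithm~\ref{alg} achieves $\E\,\KL(\pd\|\hat p)\to0$ with $e^{(1/2+o(1))R^2}$ samples. Every noise-based learner with $\E\,\KL(\pd\|\hat p)\le10^{-3}$ in both cases needs $e^{(1/2-o(1))R^2}$ noise samples, even if it knows $\pd$.
\end{prop}

\rem The relative variance of the weights at the optimum is $e^{(1+o(1))R^2}$, so bounds proportional to this variance give the square of the correct sample size. Exact draws from both Gaussians allow a normalizer to be estimated at the smaller scale $e^{R^2/8}$ \citep{mic26}. Proposition~\ref{prop:opt} shows that a learner has no such saving once a vanishing amount of misspecification is allowed.

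\section{Conclusion}
We classified the linear averaging schemes that give gradient methods. Among moving averages with i.i.d.\ rates, only Beta rates qualify, and every other choice cycles on some model. Beta rates lead to a consistent single-loop method for unnormalized models whose guarantees do not involve the variance of the importance weights. Our results are theoretical, and we have not tested the method on deep models.

\appendix
\section{Analysis}
We use three classical facts. For the first two, see \citet[Chapter 2 and Theorem 3.2]{pitman06}.
\begin{itemize}
\item[(F1)] Given $P$, draw indices i.i.d.\ from $P$ and group equal draws into blocks. The law of this random partition determines the law of the ranked weights. For Pitman--Yor weights, given the partition of the first $N$ draws, the next draw joins a given block of size $j$ with probability $(j-\alpha)/(N+M)$. In the uniform case this probability is $1/B$.
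\item[(F2)] Let $J$ be a size-biased index, so that $\Pr(J=k\mid P)=P_k$. For the weights in Definition~\ref{def:py}, $P_J$ and the ranked remaining weights have the same joint law as $P_1$ and the ranked remaining weights.
\item[(F3)] Let $Q=\sum_kP_k\delta_{z_k}$ with $\Beta(1,M)$ rates. Then (F2) with $\alpha=0$ gives the conjugacy identity of the Dirichlet process: for bounded measurable $\Psi$,
\[
\E\int\Psi(z,Q)\,Q(dz)=\E\,\Psi\big(z,\gamma\delta_z+(1-\gamma)Q\big),
\]
where $z\sim q$, $\gamma\sim\Beta(1,M)$ and $Q$ are independent on the right.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:class}}
Write $H=\partial_u\varphi$. Let $J$ be a size-biased index and put $\rho=P_J$. Then $0<\rho\le1$ and $\Pr(\rho<1)>0$. For i.i.d.\ copies $W_k$ of a random variable $W$, independent of $(P,J)$, put $V=\sum_{k\ne J}P_kW_k$.

\paragraph{Step 1: exactness is a symmetry.}
We have $\partial U/\partial w_j=\sum_kP_k\mathbf 1\{z_k=j\}$. Hence, for $i\ne j$ and $W=w_z$,
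\[
\frac{\partial}{\partial w_j}\,q_i\,\E\varphi(w_i,U)=q_iq_j\,\E H(w_i,\rho w_j+V).
\]
A smooth field on a convex domain is a gradient exactly when its Jacobian is symmetric. It follows that exactness is equivalent to
\begin{equation}\label{eq:sym}
\E H(a,\rho b+V)=\E H(b,\rho a+V)
\end{equation}
for all $a,b>0$ and all finitely supported $W>0$. To obtain arbitrary $a,b$ from exactness, add two sample points with values $a,b$ and probability $\varepsilon$ each. This changes $V$ by $O(\varepsilon)$ in $L^1$ under the obvious coupling, and we let $\varepsilon\to0$.

In Steps 2--4 we assume (\ref{eq:sym}).

\paragraph{Step 2: the form of the coefficient.}
Taking $W\equiv u$ and $b=u$ gives
\[
H(a,u)=\E H\big(u,\rho a+(1-\rho)u\big).
\]
Let $\rho_1,\rho_2,\dots$ be i.i.d.\ copies of $\rho$. Set $y_0=a$, $y_1=u$ and $y_{n+1}=\rho_ny_{n-1}+(1-\rho_n)y_n$. Then $H(a,u)=\E H(y_n,y_{n+1})$ for all $n$. The $y_n$ lie between $a$ and $u$, and $y_{n+1}-y_n=-\rho_n(y_n-y_{n-1})$. Since $\E\rho<1$, they converge almost surely to $Sa+(1-S)u$, where
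\[
S=\rho_1-\rho_1\rho_2+\rho_1\rho_2\rho_3-\cdots\in[0,1].
\]
Bounded convergence gives
\begin{equation}\label{eq:H}
H(a,u)=\E\,\psi\big(Sa+(1-S)u\big),\qquad\psi(y):=H(y,y).
\end{equation}
Since $H$ is not a polynomial, neither is $\psi$.

Take $S$ independent of $(\rho,V)$, and let $X_{a,b}=Sa+(1-S)(\rho b+V)$. Now allow $a,b$ and the finitely many values of $W$ to be arbitrary reals. Apply (\ref{eq:sym}) and (\ref{eq:H}) to $y+\varepsilon a$, $y+\varepsilon b$ and $y+\varepsilon W$, with $y>0$ and $|\varepsilon|$ small. This gives
\[
\E\psi(y+\varepsilon X_{a,b})=\E\psi(y+\varepsilon X_{b,a}).
\]
Differentiate $N$ times at $\varepsilon=0$, choosing $y$ with $\psi^{(N)}(y)\ne0$. We get $\E X_{a,b}^N=\E X_{b,a}^N$ for every $N$. Comparing the coefficients of $a^ib^j$ yields, for all $i,j,n\ge0$,
\begin{equation}\label{eq:mom}
\E[S^i(1-S)^{j+n}]\;\E[\rho^jV^n]=\E[S^j(1-S)^{i+n}]\;\E[\rho^iV^n].
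\end{equation}

\paragraph{Step 3: the laws of $\rho$ and $S$.}
This step is a version of the neutrality characterization of the Dirichlet law \citep{dr71}, and we prove it directly. Put $\pi_j=\E\rho^j$, $s_j=\E S^j$ and $r_j=\E(1-S)^j$. Then $0<\pi_j<\pi_1<1$ for $j\ge2$. Equation (\ref{eq:mom}) with $n=0$ and $i=0,1$ reads
\[
r_j\pi_j=s_j,\qquad(r_j-r_{j+1})\pi_j=(s_j-s_{j+1})\pi_1.
\]
The first relation excludes $S\equiv1$, so $r_j>0$. It determines $s_1,s_2$ from $\pi_1,\pi_2$, and it determines $\pi_j$ from $s_1,\dots,s_j$. Next, $r_{j+1}$ equals $(-1)^{j+1}s_{j+1}$ plus a linear combination of lower moments. So the second relation is linear in $s_{j+1}$ with coefficient $\pi_1+(-1)^j\pi_j$, which is nonzero for $j\ge2$. Thus $(\pi_1,\pi_2)$ determines all moments, and hence the laws, of $\rho$ and $S$.

We exhibit a solution for every possible pair $(\pi_1,\pi_2)$. If $\pi_1^2<\pi_2<\pi_1$, there are $\alpha<1$ and $M>-\alpha$ such that $\Beta(1-\alpha,M+\alpha)$ has these two moments. Take independent
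\begin{equation}\label{eq:laws}
\rho\sim\Beta(1-\alpha,M+\alpha),\qquad S\sim\Beta(1-\alpha,M+1).
\end{equation}
Then $\big(S,(1-S)\rho,(1-S)(1-\rho)\big)$ is $\mathrm{Dirichlet}(1-\alpha,1-\alpha,M+\alpha)$. It is symmetric in its first two coordinates, so both relations hold. If $\pi_2=\pi_1^2$, take $\rho$ constant and $S=\rho/(1+\rho)$, so that $S=(1-S)\rho$. By uniqueness, these are the only possibilities.

\paragraph{Step 4: the law of all the weights.}
Define
\[
\Pi(n_1,\dots,n_k)=\E\sum_{i_1,\dots,i_k\text{ distinct}}P_{i_1}^{n_1}\cdots P_{i_k}^{n_k}.
\]
This is the probability that the draws in (F1) produce a given partition with these block sizes. With $m_r=\E W^r$, expanding $V^n$ gives
\[
\E[\rho^jV^n]=\sum_{\{A_1,\dots,A_k\}}\Pi(j+1,|A_1|,\dots,|A_k|)\;m_{|A_1|}\cdots m_{|A_k|},
\]
where the sum is over the partitions of $\{1,\dots,n\}$. The vectors $(m_1,\dots,m_n)$ of laws on $n+1$ fixed points fill a set with nonempty interior, by the Vandermonde determinant. We may therefore compare coefficients in (\ref{eq:mom}) with $i=0$. For $n_1+\dots+n_k=n$, this gives
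\[
\Pi(j+1,n_1,\dots,n_k)=c_{j,n}\,\Pi(1,n_1,\dots,n_k),\qquad c_{j,n}=\frac{\E[S^j(1-S)^n]}{\E(1-S)^{j+n}}.
\]
Suppose that the first $N=j+n$ draws contain a block of size $j\ge1$. The next draw joins it with conditional probability $c_{j,n}/c_{j-1,n}$. Under (\ref{eq:laws}) we have $c_{j,n}=\prod_{i=1}^{j}(i-\alpha)/(M+n+i)$, so this probability is $(j-\alpha)/(N+M)$. In the constant case $c_{j,n}=\rho^j$, so it is $\rho$.

With $k$ blocks present, a new block has probability $(M+k\alpha)/(N+M)$ or $1-k\rho$, respectively. This must be nonnegative for every attainable $k$. Hence $M=-B\alpha$ if $\alpha<0$, and $\rho=1/B$ in the constant case, for an integer $B\ge2$. By (F1), the weights are Pitman--Yor up to reordering. Together with (\ref{eq:H}) and Step 3, this proves necessity.

\paragraph{Step 5: sufficiency.}
For Pitman--Yor weights, (F2) shows that $\rho$ has the law given in Step 3 and that $V=(1-\rho)U'$ with $U'$ independent of $\rho$. Under condition 2,
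\[
\E H(a,\rho b+V)=\E\,\psi\big(Sa+(1-S)\rho\,b+(1-S)(1-\rho)U'\big).
\]
This is symmetric in $a,b$ by the symmetry noted in Step 3. So (\ref{eq:sym}) holds. \qed

\subsection{Proof of Corollary~\ref{cor}}
If $P$ is deterministic, then $\rho$ is discrete. It cannot have a Beta law, so only the uniform case remains.

Now let the rates be i.i.d.\ in $(0,1)$, and suppose that $(P,\varphi)$ is exact. The expected number of weights of size at least $\varepsilon$ is $\E[\mathbf 1\{\rho\ge\varepsilon\}/\rho]$. It tends to infinity as $\varepsilon\to0$, because all weights are positive. This excludes the uniform case and $\alpha<0$. By Markov's inequality it is at most
\[
\sum_{k\ge1}\min\{1,(1-\E\gamma)^{k-1}/\varepsilon\}=O(\log(1/\varepsilon)).
\]
This excludes $\alpha>0$, for which it has order $\varepsilon^{-\alpha}$. Hence $\rho\sim\Beta(1,M)$.

Summing a geometric series in $\pi_{j-1}=\E\sum_kP_k^j$ gives
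\[
\E\gamma^j=\pi_{j-1}\,\E[1-(1-\gamma)^j],\qquad j\ge2.
\]
This is a homogeneous linear relation among $\E\gamma,\dots,\E\gamma^j$, in which $\E\gamma^j$ has coefficient $1+(-1)^j\pi_{j-1}\ne0$. It determines the measure $s\,\Pr(\gamma\in ds)$ up to a constant factor. Since $\gamma>0$, it determines the law of $\gamma$. By (F2), the law $\Beta(1,M)$ satisfies the same relations, so $\gamma\sim\Beta(1,M)$.

Finally, the density of $S\sim\Beta(1,M+1)$ is $\frac{M+1}{M}(1-s)$ times that of $\gamma$. With $f''=\frac{M+1}{M}\psi$, condition 2 of Theorem~\ref{thm:class} becomes $\partial_u\varphi=\partial_u\E f'(\gamma w+(1-\gamma)u)$. This is equivalent to the form of $\varphi$ in (\ref{eq:beta}). Theorem~\ref{thm:class} also gives the converse. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}
We use the Poisson equation method \citep{bmp90} in the following form.

\begin{lemma}\label{lem:avg}
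Consider a regular model on $\R^d$. Update $u_t,v_t,\theta_t$ as in (\ref{eq:meco}), with rates and steps as in Theorem~\ref{thm:dich}. Suppose that $\sup_t\E\|g_t\|^2<\infty$ and $\E[g_t\mid\mathcal F_{t-1}]=\Gamma(\theta_t,u_{t-1})$, where $\mathcal F_{t-1}$ is the history before step $t$. Suppose that $\Gamma$ and $\partial_u\Gamma$ are bounded and Lipschitz on $\R^d\times[e^{-D},e^D]$, and put $\bar g(\theta)=\E\Gamma(\theta,U_\theta)$. Then:
\begin{enumerate}
\item For every bounded Lipschitz $A:\R^d\to\R^d$, the series $\sum_t\eta_t\langle A(\theta_t),v_t-\bar g(\theta_t)\rangle$ converges almost surely.
\item If $\bar g=\nabla F$ with $F$ bounded, then $\nabla F(\theta_t)\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
After $k$ steps at a frozen $\theta$, the chain started at $u$ equals $\lambda_ku+y_k(\theta)$. Here $\lambda_k=\prod_{j\le k}(1-\gamma_j)$, and $y_k$ is $Ge^D$-Lipschitz. Let $U_\theta$ be an independent stationary value, which is also $Ge^D$-Lipschitz in $\theta$. By stationarity,
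\[
\E\Gamma(\theta,\lambda_ku+y_k)-\bar g(\theta)=\E\Big[\lambda_k(u-U_\theta)\int_0^1\partial_u\Gamma\big(\theta,\lambda_k(su+(1-s)U_\theta)+y_k\big)\,ds\Big].
\]
The supremum norm and the Lipschitz constant of this function are $O((1-\E\gamma)^k)$. Its sum $\nu(\theta,u)$ over $k\ge0$ is therefore bounded and Lipschitz, and it satisfies
\[
\nu(\theta_t,u_{t-1})-\E[\nu(\theta_t,u_t)\mid\mathcal F_{t-1}]=\Gamma(\theta_t,u_{t-1})-\bar g(\theta_t).
\]
We also have
\begin{equation}\label{eq:momentum}
v_t-g_t=\tfrac{1-\beta}{\beta}(v_{t-1}-v_t).
\end{equation}
Put $R_t=\nu(\theta_{t+1},u_t)+\frac{1-\beta}\beta v_t$, and let $\xi_t$ be $g_t+\nu(\theta_t,u_t)$ minus its conditional mean. Then
\[
v_t-\bar g(\theta_t)=\xi_t+(R_{t-1}-R_t)+\big(\nu(\theta_{t+1},u_t)-\nu(\theta_t,u_t)\big),
\]
and $\xi_t,R_t,v_t$ are bounded in $L^2$. Take the inner product with $\eta_tA(\theta_t)$ and sum. The first term gives an $L^2$-bounded martingale. The third gives summands of expected size $O(\eta_t^2)$. After summation by parts, the second gives summands of expected size $O(\eta_t-\eta_{t+1}+\eta_t^2)$. Its boundary term vanishes because $\sum\eta_t^2\|R_t\|^2<\infty$ almost surely. This proves part 1.

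The field $\bar g$ is bounded and Lipschitz. The descent inequality and part 1 with $A=\nabla F$ therefore give $\sum\eta_t\|\nabla F(\theta_t)\|^2<\infty$. Part 1 with constant $A$ gives
\[
\|\theta_m-\theta_n\|\le\|\bar g\|_\infty\sum_{n\le t<m}\eta_t+o(1)\qquad(n\to\infty),
\]
uniformly in $m\ge n$. Suppose that $\|\nabla F(\theta_n)\|\ge2\varepsilon$ infinitely often. After each such large $n$, the norm stays above $\varepsilon$ on a stretch whose total step size is bounded below. This contradicts the convergence of the series, and part 2 follows.
\end{proof}

The lemma applies to (\ref{eq:meco}) with $\Gamma(\theta,u)=-\E\nabla\ell(x;\theta)+\E[\varphi(w(z;\theta),u)\nabla w(z;\theta)]$. If (\ref{eq:beta}) holds, then (F3) gives
\[
\nabla\E f(U_\theta)=\E\Big[f'(U_\theta)\int\nabla w\,dQ\Big]=\E\big[f'\big(\gamma w(z;\theta)+(1-\gamma)U_\theta\big)\nabla w(z;\theta)\big].
\]
So $\bar g=\nabla F$, and Lemma~\ref{lem:avg}(2) proves the first claim.

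Otherwise, by Corollary~\ref{cor}, there are $q$, indices $i\ne j$ and a point at which the field has nonzero curl in the $(w_i,w_j)$ plane. By Green's theorem, a small circle in this plane has nonzero circulation. Parametrize it by a $2\pi$-periodic map $\theta\mapsto w(\theta)$, oriented so that
\[
h(\theta)=\sum_kq_k\,\E\varphi(w_k(\theta),U_\theta)\,w_k'(\theta)
\]
has mean $\bar h>0$ over a period. Add a sample point $x_0$ with the smooth periodic log-weight $\ell(x_0;\theta)=\int_0^\theta(h-\bar h)$, and let $\pd=\delta_{x_0}$. Give $x_0$ noise probability $\varepsilon>0$, and rescale the other noise probabilities by $1-\varepsilon$. This model is regular, and $\bar g=\bar h+O(\varepsilon)$ uniformly in $\theta$. For small $\varepsilon$ we have $\bar g\ge\bar h/2$.

Lemma~\ref{lem:avg}(1) with $A=1$ now gives $\theta_t\to-\infty$. The increments of $\theta_t$ tend to zero. The ratio $p_\theta(i)/p_\theta(j)$ is proportional to $w_i/w_j$, which is non-constant on the circle. Hence $p_{\theta_t}$ goes around a nontrivial loop forever. \qed

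\subsection{Proof of Theorem~\ref{thm:obj}}
Write $w=w(\cdot;\theta)$ and $w^*=w(\cdot;\theta^*)$. Let $Q_\theta$ be the probability measure $wQ/Q(w)$, where $Q(w)=\int w\,dQ$. Since $\pd=qw^*/Z(\theta^*)$, reading (F3) from right to left gives
\[
\LL_M(\theta)-\LL_M(\theta^*)=\E\int\frac{w^*(x)}{Z(\theta^*)}\log\frac{w^*(x)/Q(w^*)}{w(x)/Q(w)}\,Q(dx)=\E\Big[\frac{Q(w^*)}{Z(\theta^*)}\,\KL(Q_{\theta^*}\|Q_\theta)\Big].
\]
This is nonnegative. It vanishes exactly when $w/w^*$ is almost surely constant on the atoms of $Q$. The atoms are i.i.d.\ from $q$, so this means $p_\theta=p_{\theta^*}$.

Part 2 follows from the convexity of log-sum-exp.

For part 3, put $r(x)=w(x)/(\gamma w(x)+(1-\gamma)U_\theta)$, so that $p_{\theta,c}\propto qr$. Then
\begin{equation}\label{eq:klr}
\KL(\pd\|p_{\theta,c})=\KL(\pd\|q)-\E_{\pd}\log r+\log\E_qr.
\end{equation}
Average over $(\gamma,U_\theta)$. The term $-\E_{\pd}\log r$ becomes $\LL_M(\theta)$. By (F3), $\E\,\E_qr=\E[Q(w)/Q(w)]=1$, so the last term has nonpositive mean by Jensen's inequality. This proves the first inequality. For the second, Jensen's inequality gives
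\[
\E\log\big(\gamma w(x)+(1-\gamma)U_\theta\big)\le\log\frac{w(x)+MZ(\theta)}{M+1}\le\log Z(\theta)+\log\Big(1+\frac{p_\theta(x)}{Mq(x)}\Big).
\]
Combine this with $\KL(\pd\|p_\theta)=\KL(\pd\|q)-\E_{\pd}\ell+\log Z(\theta)$. \qed

\subsection{Proof of Lemma~\ref{lem:coef}}
We omit $t$ and $\theta$, and write $\tilde u=\gamma'w(x)+(1-\gamma')U$. Differentiating (\ref{eq:obj}) and applying (F3) gives
\[
\nabla\LL_M=-\E[a\nabla\ell(x)]+\E\,\frac{(1-\gamma')\,w(z)\nabla\ell(z)}{\gamma'w(x)+(1-\gamma')\gamma w(z)+(1-\gamma')(1-\gamma)U}.
\]
The pair $(s,s')=(\gamma',(1-\gamma')\gamma)$ has density $M^2(1-s-s')^{M-1}/(1-s)$. Multiplied by the factor $1-\gamma'=1-s$, this density is symmetric in $s$ and $s'$. We may therefore exchange the weights of $w(x)$ and $w(z)$ in the denominator. With $r=w(z)/\tilde u$, the second term becomes
\[
\E\Big[\frac{(1-\gamma)r}{1-\gamma+\gamma r}\,\nabla\ell(z)\Big].
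\]
Since $\Pr(e^{Y/(M+1)}-1>y)=(1+y)^{-M-1}$, the substitution $y=s/(1-s)$ gives
\[
\E[b\mid r]=M\int_0^\infty\frac{r\,dy}{(1+y)^{M+1}(1+ry)}=M\int_0^1\frac{(1-s)^Mr}{1-s+sr}\,ds=\E_\gamma\frac{(1-\gamma)r}{1-\gamma+\gamma r}.
\]
Hence $\E g=\nabla\LL_M$. The same calculation with $\nabla\ell(z)$ replaced by $1$ gives $\E b=\E[(1-\gamma')U/\tilde u]=\E a$.

For (\ref{eq:tele}), use $e^{Y_t/(M+1)}-1\le\gamma_t/(1-\gamma_t)$ and $\tilde u_t\ge e^{-Y_t'/M}u_{t-1}$. They give
\[
b_t\le Y_t'+M\log\Big(1+\frac{\gamma_tw(z_t;\theta_t)}{(1-\gamma_t)u_{t-1}}\Big)=Y_t'+Y_t+M\log\frac{u_t}{u_{t-1}}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:rate}}
Direct differentiation gives $|\LL_M|\le2D$, $\|\nabla\LL_M\|\le2G$ and $\|\nabla^2\LL_M\|\le K$. Also $u_t\in[e^{-D},e^D]$, so (\ref{eq:tele}) gives
\begin{equation}\label{eq:crude}
\|g_t\|\le G(1+b_t),\qquad b_t\le Y_t+Y_t'+2MD.
\end{equation}
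The preceding proof expresses $\E[g_t\mid\mathcal F_{t-1}]$ as an average of rational functions of $w(x)$, $w(z)$ and $u_{t-1}$, with denominators at least $e^{-D}$, multiplied by gradients of $\ell$. So Lemma~\ref{lem:avg} applies with $\beta=1$, and part 1 follows.

For the rates we compare with the iterate $\tau$ steps earlier, as in \citet{duchi12}. The comparison is multiplicative, which keeps the dependence on $M$ linear.

\begin{lemma}\label{lem:bias}
Let $\eta_t=\eta$ with $\eta G^2\tau\le1/24$, and let $t>\tau$. Then $\E\|g_t\|^2\le CG^2\tau$. If $A:\Theta\to\R^d$ is $A_1$-Lipschitz and $\|A\|\le A_0$, then
\[
\big|\E\langle A(\theta_t),g_t-\nabla\LL_M(\theta_t)\rangle\big|\le C\big((A_0K+A_1G)\,G\eta\tau+A_0G/T\big).
\]
\end{lemma}

\begin{proof}
Let $s=t-\tau$. Run a second copy of steps $s,\dots,t$ with the same random draws and with the parameter frozen at $\theta_s$. Start it from a value $u^\circ_{s-1}$ drawn afresh from the law of $U_{\theta_s}$, and mark its quantities by $\circ$. By stationarity and Lemma~\ref{lem:coef},
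\[
\E[g_t^\circ\mid\mathcal F_{s-1}]=\nabla\LL_M(\theta_s),\qquad\E[a_t^\circ+b_t^\circ]\le2.
\]
Let $\mathcal E$ be the event that $\tau/2\le\sum_{k=s}^{t-1}Y_k\le2\tau$ and $\sum_{k=s}^{t-1}Y_k'\le2\tau$. Chernoff's bound gives $\Pr(\mathcal E^c)\le3e^{-\tau/6}\le3e^{-2MD}/T$. The event is independent of $(Y_t,Y_t')$, so (\ref{eq:crude}) gives
\begin{equation}\label{eq:bad}
\E[(1+b_t)\mathbf 1_{\mathcal E^c}]\le(3+2MD)\Pr(\mathcal E^c)\le9/T.
\end{equation}
The same bound holds for $b_t^\circ$.

On $\mathcal E$, summing (\ref{eq:tele}) gives $\sum_{k=s}^{t-1}(1+b_k)\le5\tau+2MD\le6\tau$. Hence
\[
\|\theta_k-\theta_s\|\le\delta:=6\eta G\tau\qquad(s\le k\le t).
\]
Freezing the parameter therefore changes $\log u_{t-1}$ by at most $G\delta$. The initial value enters $u_{t-1}$ with weight at most $e^{-\tau/(2M)}$. Replacing it changes $\log u_{t-1}$ by at most $e^{2D-\tau/(2M)}\le1/T$.

Put $\zeta=2G\delta+1/T\le1$. On $\mathcal E$, the ratios $w(x_t)/u_{t-1}$ and $w(z_t)/\tilde u_t$ differ between the two copies by factors in $[e^{-\zeta},e^\zeta]$. The same then holds for $a_t$ and $b_t$, because $1/(1+y)$ and $\log(1+y)$ each change by a factor at most $e^\zeta$ when $y$ does. Thus, on $\mathcal E$,
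\[
\|g_t-g_t^\circ\|\le(a_t^\circ+b_t^\circ)(2\zeta G+L\delta).
\]
Together with (\ref{eq:bad}), these bounds give
\[
\E\|g_t-g_t^\circ\|\le C(K\delta+G/T),\qquad\E(1+b_t)\le C.
\]
By (\ref{eq:crude}),
\[
(1+b_t)^2\le(1+2MD)(1+b_t)+(Y_t+Y_t')(1+2MD+Y_t+Y_t'),
\]
whose mean is at most $C\tau$. This proves the second-moment bound.

Finally, write $\langle A(\theta_t),g_t-\nabla\LL_M(\theta_t)\rangle$ as
\begin{align*}
&\langle A(\theta_t)-A(\theta_s),g_t-\nabla\LL_M(\theta_t)\rangle+\langle A(\theta_s),g_t-g_t^\circ\rangle\\
&\qquad+\langle A(\theta_s),g_t^\circ-\nabla\LL_M(\theta_s)\rangle+\langle A(\theta_s),\nabla\LL_M(\theta_s)-\nabla\LL_M(\theta_t)\rangle.
\end{align*}
The third term has mean zero. Splitting on $\mathcal E$ and using (\ref{eq:bad}), the first has mean absolute value at most $C(A_1G\delta+A_0G/T)$. The second and fourth have mean absolute value at most $CA_0(K\delta+G/T)$.
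\end{proof}

\paragraph{Part 2.} Since $G^2\le K$, we have $\eta G^2\tau\le\sqrt{D\tau/T}$. If this square root exceeds $1/24$, the claim follows from $\|\nabla\LL_M\|\le2G$. Otherwise, sum the descent inequality
\[
\LL_M(\theta_{t+1})\le\LL_M(\theta_t)-\eta\langle\nabla\LL_M(\theta_t),g_t\rangle+\tfrac K2\eta^2\|g_t\|^2
\]
over $\tau<t\le\tau+T$, and apply Lemma~\ref{lem:bias} with $A=\nabla\LL_M$. The average of $\E\|\nabla\LL_M(\theta_t)\|^2$ is at most
\[
\frac{4D}{\eta T}+C\Big(KG^2\eta\tau+\frac{G^2}T\Big),
\]
which gives the claim.

\paragraph{Part 3.} Here we may take $K=G^2$, and $\eta G^2\tau\le\sqrt{(1+G\Delta)\tau/T}$. If this square root exceeds $1/24$, the claim holds because $\LL_M$ is $2G$-Lipschitz. Otherwise, let $\theta'$ be a minimizer and sum
\[
\|\theta_{t+1}-\theta'\|^2\le\|\theta_t-\theta'\|^2-2\eta\langle\theta_t-\theta',g_t\rangle+\eta^2\|g_t\|^2.
\]
Convexity and Lemma~\ref{lem:bias} with $A(\theta)=\theta-\theta'$ give
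\[
\E\LL_M(\bar\theta)-\LL_M(\theta')\le\frac{\Delta^2}{2\eta T}+C\Big((1+G\Delta)G^2\eta\tau+\frac{G\Delta}T\Big).
\]
Substituting $\eta$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}
Couple the final value $u$ with a stationary value $U_{\bar\theta}$ by using the same $\tau$ frozen updates. Then
\[
\E|\log u-\log U_{\bar\theta}|\le e^{2D}\Big(\frac M{M+1}\Big)^\tau\le\frac1T.
\]
Replacing $U_{\bar\theta}$ by $u$ changes $\log r(x)$ by at most $|\log u-\log U_{\bar\theta}|$, uniformly in $x$. So it changes (\ref{eq:klr}) by at most $2/T$ in expectation. Now apply the first inequality of Theorem~\ref{thm:obj}(3) at $\bar\theta$, then Theorem~\ref{thm:rate}(3), and then the second inequality of Theorem~\ref{thm:obj}(3) at $\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:div}}
Let $r_t=w(z_t;\theta_t)/u_t\in(0,1/\gamma)$, so that $g_t=r_tz_t-x_t$. The recursion for $u_t$ gives
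\[
d_t:=\log\frac{u_t}{u_{t-1}}=\log\frac{1-\gamma}{1-\gamma r_t}\ge\frac\gamma{1-\gamma}(r_t-1)+\frac{\gamma^2}2(r_t-1)^2.
\]
The inequality is Taylor's formula at $r_t=1$, since the second derivative is at least $\gamma^2$. Write $g_t=z_t-x_t+\mu(r_t-1)+(r_t-1)(z_t-\mu)$. Bounding $\mu(r_t-1)$ by the last display and completing the square, we obtain
\[
g_t\le\Big[z_t-x_t+\frac{(z_t-\mu)^2}{2\mu\gamma(1-\gamma)}\Big]+\frac{\mu(1-\gamma)}\gamma\,d_t.
\]
The bracketed terms are i.i.d.\ with finite variance and mean $-c$, where $c=R-\sigma^2/(2\mu\gamma(1-\gamma))>0$. Their $\eta_t$-weighted partial sums equal $-c\sum\eta_t+O(1)$ almost surely.

Almost surely $|x_t|,|z_t|=O(\sqrt{\log t})$. Hence $|v_t|=O(\sqrt{\log t})$, $|\theta_t|=O(t^{1-\kappa}\log^{3/2}t)$ and $\log u_t\le O(t^{1-\kappa}\log^2t)$. Since $2\kappa>1$, the sums
\[
\sum_{t\le T}\eta_td_t=\eta_T\log u_T-\eta_1\log u_0+\sum_{t<T}(\eta_t-\eta_{t+1})\log u_t
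\]
are bounded above. By (\ref{eq:momentum}) and summation by parts, $\sum_{t\le T}\eta_t(v_t-g_t)$ is bounded. Therefore $\theta_{T+1}\ge c\sum_{t\le T}\eta_t-O(1)\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}
\paragraph{Upper bound.} Here $\ell=\theta x$, so $G=\Delta=2R$ and $D=4R^2$. Take $\log M=R^2/2+2R^{3/2}$ and $T=\lceil MR^{10}\rceil$. Then $\tau=O(MR^2)$ and $\epsilon_T=O(1/R)$.

In Theorem~\ref{thm:kl}, compare with $\theta=R$ for $q_0$ and with $\theta=R-1$ for $q_1$. In the first case $p_\theta=\pd$. In the second, $p_\theta\propto\pd\,e^{(x_0-x)_+}$, so
\[
\KL(\pd\|p_\theta)\le\log\E_{\pd}e^{(x_0-x)_+}\to0.
\]
The ratio $q_1/q_0$ is nondecreasing. For $0\le\theta\le R$ and large $R$, this gives $\E_{q_1}e^{\theta x}\ge\E_{q_0}e^{\theta x}\ge e^{\theta^2/2}/2$. Writing $x=R+\xi$, we get $p_\theta/q\le2\exp(R^2/2+R\xi_+)$ in both cases. Since $\log(1+\lambda e^y)\le\lambda+y_+$,
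\[
\E_{\pd}\log\Big(1+\frac{p_\theta}{Mq}\Big)\le2e^{-R^{3/2}}+R\,\E(\xi-\sqrt R)_+\to0.
\]

\paragraph{Lower bound.} Let $Z_1=\E_{q_0}e^{(x-x_0)_+}$. Since $q_1\ge q_0/Z_1$, for large $R$ we have
\[
\mathrm{TV}(q_0,q_1)\le Z_1-1\le\frac2{\sqrt{2\pi}}\int_{x_0}^\infty e^{x-x_0-x^2/2}\,dx\le e^{-x_0^2/2}.
\]
Suppose that the learner uses at most $e^{x_0^2/2}/4$ noise samples. Its two runs can then be coupled to output the same $\hat w$ with probability at least $3/4$.

On this event let $\hat p_i\propto q_i\hat w$, and consider $I_-=[R-2,R-1]$ and $I_+=[R+1,R+2]$. These intervals have equal mass under $\pd$, at least $0.135$ each. Suppose that both $\hat p_i$ are within total variation $0.05$ of $\pd$. Since $\hat p_1/\hat p_0\propto e^x$ on $[x_0,2R]$,
\[
e^2\le\frac{\hat p_1(I_+)/\hat p_1(I_-)}{\hat p_0(I_+)/\hat p_0(I_-)}\le\Big(\frac{0.185}{0.085}\Big)^2<5,
\]
which is false. By Pinsker's inequality, one of the two KL divergences is therefore at least $0.005$. The two expected divergences sum to at least $0.75\times0.005>2\times10^{-3}$, so one of them exceeds $10^{-3}$. Since $x_0^2/2=(1/2-o(1))R^2$, the proof is complete. \qed

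\end{document}
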